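# The Optimal Size of Latent Evolution Operators: A Speed Integral for State-to-State Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent evolution operator (LEO) forecasts a parametric PDE by encoding a state, advancing the code by an arbitrary horizon in one evaluation, and decoding. For solutions on an $m$-dimensional manifold, Rafiq, Liao and Nair constructed ReLU networks of this form with $O(\varepsilon^{-m}\log\varepsilon^{-1})$ weights. Their error bound contains the Lipschitz constants of the networks.

We determine the optimal number of weights up to a constant factor. Suppose the state–parameter pairs lie on a manifold of dimension $d\ge2$ and the right-hand side $F$ has $s$ bounded derivatives. Then $O(\sqrt{H_F(\varepsilon)})$ weights give error $\varepsilon$ for all states, parameters and horizons, where $H_F$ is an explicit integral of a negative power of the speed $|F|$. No condition is imposed on the equilibria. On closed manifolds, a matching lower bound holds in every neighborhood of every $F$.

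The result includes the critical case $s=d-1$. For example, Lipschitz dynamics on a surface with nondegenerate equilibria have optimal size $\varepsilon^{-1/2}(\log\varepsilon^{-1})^{3/4}$.

## 1 Introduction

After spatial discretization, an autonomous parametric PDE becomes a system

$$\frac{du}{dt}=F(u,\zeta),\qquad u\in\mathbb R^n,\quad \zeta\in\mathbb R^q,\quad t\in[0,T].\tag{1}$$

Control and data assimilation require many evaluations of the map $(u(t),\tau,\zeta)\mapsto u(t+\tau)$. We ask how large an encoder–propagator–decoder network must be to approximate this map uniformly.

**From manifold approximation to latent dynamics.** Building on approximation on manifolds [3], Rafiq, Liao and Nair [1, Theorem 2] obtain a LEO with $O(\varepsilon^{-m}\log\varepsilon^{-1})$ weights. Its latent dimension is $C_{\mathcal M}(m+1)$, where $C_{\mathcal M}$ counts charts. Its error is at most $(\mathrm{Lip}_{\mathcal D}\mathrm{Lip}_{\mathcal P}+\mathrm{Lip}_{\mathcal D}+1)\varepsilon$. The proof does not bound these network Lipschitz constants, and it approximates the propagator as a function of the state alone. For the recurrent WeldNet model [2], the widths likewise grow like $1/\varepsilon$ to the dimension of the trajectory manifold.

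**Optimal rates for functions, and results on flows.** Deep networks can halve the classical exponent by storing many bits in each weight [4, 5, 6]. Nagler and Langer [7] prove this on sets of low Minkowski dimension. Applied to the $d+1$ variables $(u,\zeta,\tau)$, their theorem gives $\varepsilon^{-(d+1)/(2s)}$ weights up to a logarithm. For one fixed horizon it gives $\varepsilon^{-d/(2s)}$. Neither bound uses the flow structure. Network approximation of characteristic flows is studied in [8, 9], and metric entropy of ODE classes in [10]. Schötz and Siebel [11] use local perturbations and tubes around trajectories for statistical lower bounds.

**Bridging the gap: speed and mixed smoothness.** Near a point of speed $\lambda$, the flow crosses a ball of radius $\lambda$ in a time of order one. In that ball, the evolution for every starting point and horizon is determined by one function of $d-1$ transversal variables and time. This function has mixed smoothness. We add up its description lengths over the balls, and show that a network can realize the total without loss. When $s=d-1$, the description length is governed by the two-parameter small ball phenomenon of Kuelbs and Li [12], Talagrand [13] and Temlyakov [14, 15].

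**Contributions.** There are three.

First, we construct a LEO with $O(\sqrt{H_F(\varepsilon)})$ weights, bounded width, bounded weights and latent dimension at most $2m$. Its error is $\varepsilon$, with no network-dependent factor (Theorem 2).

Second, we prove a matching lower bound near every right-hand side on a closed manifold, with no logarithmic gap for any $d\ge2$ and integer $s\ge1$ (Theorem 3).

Third, if only the evolution operator is Lipschitz, as in [1], we show that $\varepsilon^{-d/2}$ weights, up to logarithms, serve all horizons at once (Theorem 4).

## 2 Methodology

### 2.1 Problem setup

Fix a family of solutions of (1), possibly with many initial conditions for each parameter. The case $q=0$ is allowed. A *query* is a triple $(u(t),\tau,\zeta)$ from this family with $\tau\ge0$ and $t+\tau\le T$. Its answer is $\mathfrak F_\tau(u(t),\zeta)=u(t+\tau)$.

We write $|\cdot|$ for the maximum norm. A compact smooth manifold may have boundary or corners, and is then regarded as a domain in a smooth submanifold without boundary.

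**Assumption 1.** All states lie on a compact smooth $m$-dimensional manifold $\mathcal M\subset[-B,B]^n$, with $m\ge1$. All pairs $(u(t),\zeta)$ lie on a compact smooth $d$-dimensional manifold $\mathcal N\subset\mathcal M\times\mathbb R^q$, with $d\ge 1$ and volume measure $\mu$.

One can take $d=m$ if there is no parameter, or if the parameter is a smooth function of the state. If states and parameters vary independently, then $d=m+q$.

We consider two levels of regularity.

**Assumption 2.** $F$ is bounded on $\mathcal N$, and any two queries with the same horizon satisfy
$$|\mathfrak F_\tau(u,\zeta)-\mathfrak F_\tau(u',\zeta')|\le \mathrm{Lip}_{\mathfrak F}\,(|u-u'|+|\zeta-\zeta'|).$$

**Assumption 3.** $F\in W^{s,\infty}(\mathbb R^{n+q};\mathbb R^n)$ for an integer $s\ge1$.

Assumption 2 is the hypothesis of [1] together with regularity in $\tau$ and $\zeta$, which are inputs of the network. Assumption 3 implies it by Grönwall's inequality. After a cutoff, every locally Lipschitz right-hand side satisfies Assumption 3 with $s=1$.

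### 2.2 Encoder–propagator–decoder factorization

We replace the atlas used in [1] by a single embedding. This use of embedding theorems is standard in model reduction; see [16].

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal M$ embeds smoothly in $\mathbb R^r$. One can always take $r=2m$. There are smooth compactly supported maps $\mathcal E^*:\mathbb R^n\to\mathbb R^r$ and $\mathcal D^*:\mathbb R^r\to\mathbb R^n$ with $\mathcal D^*\circ\mathcal E^*=\mathrm{id}$ on $\mathcal M$. The curves $(\mathcal E^*(u(t)),\zeta)$ solve an autonomous equation $\dot z=V(z)$ in $\mathbb R^{r+q}$, which inherits Assumption 2 or 3 from (1).*

Theorem 1 is proved in Appendix A.2.

### 2.3 Network representation

A ReLU network of depth $L$ is a composition of $L$ affine maps, with $\sigma(x)=\max\{x,0\}$ applied coordinatewise between them. Its size $K$ is its number of nonzero weights and biases. Let $\mathcal F_{\rm NN}(d_1,d_2;K)$ denote the networks $\mathbb R^{d_1}\to\mathbb R^{d_2}$ of depth and size at most $K$ whose width, weights and outputs are bounded by a constant independent of $\varepsilon$.

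Define
$$\gamma=\max\Big\{\frac{d-1}{s},\frac d{s+1}\Big\},\qquad \beta=d-s\gamma=\min\Big\{1,\frac d{s+1}\Big\},\qquad \vartheta=\begin{cases}3/2,&s=d-1,\\0,&s\ne d-1.\end{cases}$$
The *speed integral* is

$$H_F(\varepsilon)=\varepsilon^{-\gamma}\int_{\mathcal N}\frac{\log^{\vartheta}\big(2+\varepsilon^{-1/s}|F|\big)}{\big(\varepsilon^{1/s}+|F|\big)^{\beta}}\,d\mu .\tag{2}$$

The next two theorems are the main result.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold with $d\ge2$. Let $r$ be as in Theorem 1 and fix $\theta>0$. For every $\varepsilon\in(0,1/2)$ there are networks*
$$\mathcal E\in\mathcal F_{\rm NN}(n,r;K_E),\qquad \mathcal P\in\mathcal F_{\rm NN}(r+1+q,r;K_P),\qquad \mathcal D\in\mathcal F_{\rm NN}(r,n;K_D)$$
*with*
$$K_E,\ K_D=O(\varepsilon^{-\theta}),\qquad K_P=O\big(\sqrt{H_F(\varepsilon)}\big),$$
*such that every query satisfies*

$$\begin{aligned}
|\mathcal D\circ\mathcal P(\mathcal E(u),\tau,\zeta)-\mathfrak F_\tau(u,\zeta)|&\le\varepsilon,\\
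|\mathcal D\circ\mathcal E(u)-u|&\le\varepsilon,\\
|\mathcal P(\mathcal E(u),\tau,\zeta)-\mathcal E(\mathfrak F_\tau(u,\zeta))|&\le\varepsilon.
\end{aligned}\tag{3}$$

*The constants depend on $\mathcal M,\mathcal N$, their embeddings, $T,s,\theta$ and a bound for $\|F\|_{W^{s,\infty}}$.*

Theorem 2 is proved in Appendix A.3. The three lines of (3) control the forecasting, reconstruction and consistency losses of [1]. For $\theta\le\gamma/2$, the composed network has size $O(\sqrt{H_F(\varepsilon)})$.

**Theorem 3.** *Let $\mathcal M$ have no boundary, let $\mathcal N=\mathcal M\times[0,1]^q$ with $d=m+q\ge2$, and let $F_0\in W^{s,\infty}$ be tangent to $\mathcal M$ on $\mathcal N$. For each $\eta>0$ there is $c>0$ with the following property. For every sufficiently small $\varepsilon$ there is a tangent field $F$ with*
$$\|F-F_0\|_{W^{s,\infty}}\le\eta,\qquad cH_{F_0}(\varepsilon)\le H_F(\varepsilon)\le c^{-1}H_{F_0}(\varepsilon),$$
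*such that every ReLU network approximating its evolution operator within $\varepsilon$, for all $(u,\zeta)\in\mathcal N$ and $\tau\in[0,T]$, satisfies*
$$K\ge c\sqrt{H_F(\varepsilon)},\qquad KL\log(K/\varepsilon)\ge cH_F(\varepsilon).$$
*The architecture and the magnitude of the weights are unrestricted.*

Theorem 3 is proved in Appendix A.4. Optimality is meant in this local worst-case sense, since a particular $F$ may be much easier. The networks in Theorem 2 are deeper than those of [1], and the second inequality shows that optimal size requires large depth.

**Theorem 4.** *Under Assumptions 1 and 2, for any $d\ge1$, the conclusion of Theorem 2 holds with*
$$K_P=O\big(\varepsilon^{-d/2}(\log\varepsilon^{-1})^{1+d/2}\big).$$
*The constants now depend on $\mathrm{Lip}_{\mathfrak F}$ and $\sup_{\mathcal N}|F|$ in place of $\|F\|_{W^{s,\infty}}$.*

Theorem 4 is proved in Appendix A.5. For $d\ge2$ its power of $\varepsilon$ is optimal, by Theorem 3 with $s=1$ and $F_0=0$.

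## 3 Case studies

**Few slow states.** If $|F|^{-\beta}$ is integrable, then $H_F(\varepsilon)\asymp\varepsilon^{-\gamma}\log^\vartheta\varepsilon^{-1}$. This holds when $F$ has no zeros on $\mathcal N$. It also holds for a $C^1$ tangent field with $q=0$, $m\ge2$ and nondegenerate equilibria.

**Many slow states.** By dominated convergence,
$$\varepsilon^{d/s}H_F(\varepsilon)\to(\log2)^\vartheta\,\mu\{F=0\}.$$
Thus all horizons together never cost more than the generic rate $\varepsilon^{-d/(2s)}$ for one horizon. They cost strictly less in order unless the equilibria have positive volume.

**Intermediate regimes.** Suppose $\mu\{|F|\le t\}\asymp t^\alpha$ as $t\to0$. Summing (2) over geometric ranges of $|F|$ gives the following sizes.

| Regime | Order of $\sqrt{H_F(\varepsilon)}$ | Case $d=2$, $s=1$ |
|---|---|---|
| $\alpha>\beta$ | $\varepsilon^{-\gamma/2}(\log\varepsilon^{-1})^{\vartheta/2}$ | $\varepsilon^{-1/2}(\log\varepsilon^{-1})^{3/4}$ |
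| $\alpha=\beta$ | $\varepsilon^{-\gamma/2}(\log\varepsilon^{-1})^{(\vartheta+1)/2}$ | $\varepsilon^{-1/2}(\log\varepsilon^{-1})^{5/4}$ |
| $0\le\alpha<\beta$ | $\varepsilon^{-(d-\alpha)/(2s)}$ | $\varepsilon^{-1+\alpha/2}$ |

On a surface, the middle row occurs when $F$ vanishes to first order along a curve. For comparison, the size in [1] for $m=2$ is $\varepsilon^{-2}\log\varepsilon^{-1}$.

## 4 Conclusion

For right-hand sides of given smoothness, the distribution of the speed determines the optimal size of a latent evolution operator up to a constant factor. The constructions use bounded weights of high precision, and they give no guarantee about training. The lower bound is proved for closed state manifolds with all initial states allowed. The exact logarithmic factor under Assumption 2 alone is not determined here.

## Appendix A. Theoretical guarantees

### A.1 Preliminary definitions and notation

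We may assume that $\varepsilon$ is small. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\varepsilon$. Dyadic cubes are half-open. Put
$$J=\lceil\log_2\varepsilon^{-1}\rceil,\qquad h=\varepsilon^{1/s},\qquad \lambda_F=h+|F|,\qquad \Theta(A)=A^\gamma\log^\vartheta(2A)\quad(A\ge1).$$
Then

$$H_F(\varepsilon)\asymp\int_{\mathcal N}\lambda_F^{-d}\,\Theta(\lambda_F^s/\varepsilon)\,d\mu,\qquad \Theta(A/b)\le b^{-\gamma}\Theta(A)\quad(1\le b\le A).\tag{4}$$

Up to a constant factor, the integrand decreases in $\lambda_F\ge h$. Also $H_F(\varepsilon)\gtrsim\varepsilon^{-\gamma}$.

Multiplying $\varepsilon$ or $F$ by a constant changes $H_F$ by at most a constant factor. We may therefore *slow down time*: multiply $F$ by a small fixed power of two and enlarge $T$ accordingly. Balls of radius $\lambda\le1$ centered on $\mathcal N$ have $\mu$-measure $\asymp\lambda^d$.

We describe the networks through algorithms.

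**Definition 1 (Procedure).** A procedure is a multitape Turing machine, independent of $\varepsilon$, run in $J^{O(1)}$ stages. Each stage has a prescribed number of steps and its own list of at most $2^{O(J)}$ binary words. At the start of a stage, the machine receives the word whose address it has previously computed. The *cost* is the total number of steps plus the total number of words in the lists. Inputs and outputs are dyadic numbers with $O(J)$ digits.

The lists may depend on $F$ and $\varepsilon$. A list with one word supplies stored constants. The machine idles in stages it does not need.

The following lemma combines the stack simulation of Siegelmann and Sontag [17] with the median device of [5].

**Lemma 1.** *Let $\Omega$ lie in a fixed bounded subset of $\mathbb R^D$, let $f$ be a bounded map on $\Omega$, and let $\delta=2^{-b}$ for an integer $0\le b=O(J)$. Suppose a procedure of cost $C$ returns a value within $\eta$ of $f(x^\circ)$ whenever $x^\circ\in\Omega$ and its input $x\in\delta\mathbb Z^D$ satisfies $|x-x^\circ|\le2\delta$. Then a network $\Phi$ in the class $\mathcal F_{\rm NN}$, of size $O(C)+J^{O(1)}$, satisfies*
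$$|\Phi(y)-f(x^\circ)|\le\eta\qquad\text{whenever }x^\circ\in\Omega,\ |y-x^\circ|\le\delta .$$

*Proof.* Represent each tape by two stacks of bits, and a stack $(b_k)$ by the number $w=\sum_kb_k3^{-k}$. Its top bit is $\sigma(6w-1)-\sigma(6w-2)$. Popping gives $3w-b_1$, and pushing $b_0$ gives $(w+b_0)/3$. For a bit $b_0$ and $w\in[0,1]$, we have $b_0w=\sigma(w+b_0-1)$. These operations implement the finite control and the choice of a move. Hence each step takes $O(1)$ layers with bounded width and weights.

To fetch a word, convert the address to an integer $i$ by Horner's rule. For each encoded word $w_k$ in turn, add $w_k\sigma(1-|i|)$ to an accumulator and decrease $i$ by one. This takes $O(1)$ layers per word. The output is also converted by Horner's rule.

It remains to digitize $y$. Put $P=2D+1$ and run $P$ copies. Copy $k\in\{0,\dots,P-1\}$ uses the grid point with coordinates $\delta\lfloor y_i/\delta+k/P\rfloor$. Find its digits by bisection, using ramps of width $1/(2P)$ for comparisons. Powers of two are generated by repeated doubling, so this needs $O(J^2)$ layers with bounded weights.

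The digits are correct unless some $y_i/\delta+k/P$ has fractional part above $1-1/(2P)$. Each coordinate spoils at most one copy, so at least $D+1$ copies are correct. The coordinatewise median is therefore within $\eta$ of $f(x^\circ)$. Finally, clip the output to a cube containing $f(\Omega)$. ∎

Part (a) of the next lemma uses Jacobson's representation of trees by bit counts [18].

**Lemma 2.**

*(a) Consider a forest with $O(1)$ roots, $O(J)$ levels and $M_l\le2^{O(J)}$ nodes at level $l$. Each node has $O(1)$ numbered child slots and $O(1)$ label bits. At cost $O(\sum_l\sqrt{M_l})+J^{O(1)}$, a procedure can follow any downward path and read its labels. It can also find the rank of each visited node among the nodes of that level with a given label bit.*

*(b) A fixed smooth compactly supported map can be evaluated within $\varepsilon$ at cost $O(\varepsilon^{-\theta})$, for every $\theta>0$.*

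*Proof.* (a) Cut a bit string of length $N$ into words of length $\lceil\sqrt N\rceil$, and attach to each the number of ones preceding it. One fetch and one scan give any prefix count. The cost is $O(\sqrt N)+J^{O(1)}$, because binary counters take amortized constant time per step.

Order each level by parent and then by slot. Store one string for each label bit, and one marking the occupied child slots. Prefix counts in these strings give the labels, the ranks and the position of the next node.

(b) In dimension $D$, store Taylor polynomials of degree $k-1$ on a grid of spacing $\asymp\varepsilon^{1/k}$, one per word. The cost is $O(\varepsilon^{-D/k})+J^{O(1)}$. Take $k>D/\theta$. ∎

### A.2 Proof of Theorem 1

By Whitney's theorem [19], every smooth $m$-manifold with $m\ge1$ embeds in $\mathbb R^{2m}$. Extend an embedding and its inverse by tubular neighborhoods and cutoffs to obtain $\mathcal E^*$ and $\mathcal D^*$. Set
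$$V(z,\zeta)=\big(D\mathcal E^*(\mathcal D^*z)\,F(\mathcal D^*z,\zeta),\,0\big).$$
The chain rule gives the latent equation and transfers Assumption 3. The map $\iota(u,\zeta)=(\mathcal E^*u,\zeta)$ is bi-Lipschitz on $\mathcal N$, which transfers Assumption 2. ∎

### A.3 Proof of Theorem 2

We first code functions of mixed smoothness, and then reduce the flow to a family of such functions.

**• Coding theory for mixed smoothness.** Write points of $[0,1]^d$ as $(a,t)$ with $a\in[0,1]^{d-1}$. Let
$$\mathcal K_p=\{f:\ \|f\|_{W^{s,p}}\le1,\ \|\partial_tf\|_{W^{s,p}}\le1\}.$$
A *column* is a set $Q\times[0,1]$, where $Q\subset[0,1]^{d-1}$ is a dyadic cube. Its volume is denoted by $|Q|$.

**Lemma 3.** *Let $f\in\mathcal K_\infty$ and let $0\le j=O(J)$ be an integer. On each column, $f$ has a binary code of length*
$$O\big(|Q|\,\Theta(2^j)+2^{j/(s+1)}\big).$$
*Any value of $f$ on the column can be computed from this code within $O(2^{-j})$, in time linear in that length plus $J^{O(1)}$.*

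*If $s=d-1$, then for every $A\ge1$ the set $\mathcal K_2$ is covered by $\exp(O(\Theta(A)))$ uniform balls of radius $1/A$.*

*Proof.* **Step 1. Expansion.** Let $\Pi_l$ be the $L^2$ projection, in $a$, onto piecewise polynomials of degree at most $s$ on dyadic cubes of side $2^{-l}$. Let $\Pi'_k$ be the corresponding projection in $t$, with $\Pi'_{-1}=0$. If $Q$ has side $2^{-l_0}$, then on its column
$$f=\Pi_{l_0}f+\sum_{l>l_0,\ k\ge0}\Delta_{l,k},\qquad \Delta_{l,k}=(\Pi_l-\Pi_{l-1})(\Pi'_k-\Pi'_{k-1})f .$$

The block $\Delta_{l,k}$ is a polynomial on each of $|Q|2^{(d-1)l+k}$ cells. Its *coefficients* are taken in monomials rescaled to the cell. The projections are uniformly bounded in $L^\infty$. Using either $s$ derivatives in $a$ and one in $t$, or $s+1$ derivatives in $t$, we get

$$\|\Delta_{l,k}\|_\infty\lesssim2^{-e},\qquad e=e(l,k)=k+s\max\{l,k\}.\tag{5}$$

We call $e$ the level. At most $e+1$ blocks have level $e$.

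The term $\Pi_{l_0}f$ is described by $O(1)$ functions of $t$ that are bounded in $W^{s+1,\infty}$. Their $k$th blocks have $O(2^k)$ coefficients of size $O(2^{-(s+1)k})$. Keep $k\le k_0=\lceil j/(s+1)\rceil$ and round with step $2^{-j-(k_0-k)}$. This gives error $O(2^{-j})$ with $O(\sum_{k\le k_0}2^k(1+k_0-k))=O(2^{k_0})$ bits.

For the remaining blocks, we will choose a central level $e_0$ and weights $\omega_{l,k}$ with bounded sum over each level. Put $i=e-e_0$. Round the coefficients toward zero, with a step that is a power of two comparable to $2^{-j-|i|/4}\omega_{l,k}$. The total uniform error is $O(2^{-j})$.

Let $\mathbf n_i$ be the vector of resulting integers at level $e_0+i$, and put $Z=|Q|\Theta(2^j)$. We claim that

$$\operatorname{length}(\mathbf n_i)\lesssim Z(1+|i|)2^{\gamma i},\qquad 
\|\mathbf n_i\|_1\lesssim\begin{cases}Z2^{-i/4},&i\ge0,\\ Z2^{C|i|},&i<0.\end{cases}\tag{6}$$

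**Step 2. The case $s\ne d-1$.** Put $\Gamma=\gamma e-(d-1)l-k$. The inequalities $\gamma s\ge d-1$ and $\gamma(s+1)\ge d$ give $\Gamma\ge0$. At a fixed level, $\Gamma$ is affine in $l$, with slope $s-d+1$ where $l\ge k$ and slope $1-d$ where $k\ge l$. Both slopes are nonzero integers. Thus only $O(1)$ blocks of a level have $\Gamma$ in a given unit interval.

Take $e_0=j$ and $\omega_{l,k}=(1+\Gamma)^{-2}$. A block contributes $O(Z2^{\gamma i-\Gamma})$ integers, which proves the length bound. By (5), each integer is $O(2^{-i+|i|/4}(1+\Gamma)^2)$. With $p=2\gamma+2$, integrality gives
$$\|\mathbf n_i\|_1\le\|\mathbf n_i\|_p^p\lesssim Z\,2^{\gamma i+p(-i+|i|/4)}.$$
This proves (6).

**Step 3. The case $s=d-1$.** Here $\gamma=1$. We use the standard inequality

$$\sum_{l>l_0}4^{sl}\|(\Pi_l-\Pi_{l-1})g\|_{L^2(Q)}^2\lesssim\sum_{|\alpha|=s}\|\partial^\alpha g\|_{L^2(Q)}^2,\tag{7}$$

where $|\alpha|$ is the order of the derivative. To verify it, rescale $Q$ to the unit cube and subtract a polynomial of degree less than $s$, so that the right side controls the $H^s$ norm. Extend $g$ to $H^s(\mathbb R^{d-1})$. Its Littlewood–Paley pieces satisfy
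$$\|(\Pi_l-\Pi_{l-1})g_\nu\|_2\lesssim\min\{1,2^{(s+1)(\nu-l)}\}\|g_\nu\|_2.$$
Multiply by $2^{sl}$, sum in $\nu$, and apply Young's convolution inequality.

The same argument works in $t$ with one derivative, and the term $k=0$ is bounded by the $L^2$ norm. Apply that estimate first, and then apply (7) to $f$ and $\partial_tf$. On the column, this gives
$$\sum_{l>l_0,\,k\ge0}4^{sl+k}\|\Delta_{l,k}\|_2^2\lesssim|Q|.$$

So the blocks of level $e$ with $l\ge k$ have total squared norm $O(|Q|4^{-e})$. Those with $k>l$ share the value $k=e/(s+1)$. By orthogonality, their total squared norm is at most $\|(\Pi'_k-\Pi'_{k-1})f\|_2^2\lesssim|Q|4^{-e}$. Every cell of level $e$ has volume at least $2^{-e}$. Hence

$$\sum_{\text{level }e}(\text{coefficient})^2\lesssim|Q|\,2^{-e}.\tag{8}$$

Take $e_0=j+\lfloor\frac12\log_2(1+j)\rfloor$ and $\omega_{l,k}=1/(1+e)$. The length of $\mathbf n_i$ is $O(|Q|(1+e)2^e)$, and
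$$\|\mathbf n_i\|_1\le\|\mathbf n_i\|_2^2\lesssim|Q|2^{-e+2j+|i|/2}(1+e)^2\lesssim Z(1+|i|)^22^{-i+|i|/2}.$$
This again proves (6).

**Step 4. The code.** By (6), $\mathbf n_i$ has $N_i\lesssim Z2^{-c|i|}$ nonzero entries, for some $c>0$. In particular, all levels beyond $O(1+j)$ vanish. Write down the nonzero entries and the gaps between their positions in self-delimiting binary.

For small fixed $\theta'>0$, we have $\log(2x)\lesssim x^{\theta'}$ when $x\ge1$. By Hölder's inequality, the number of bits for $\mathbf n_i$ is at most a constant times
$$N_i^{1-\theta'}\big(\operatorname{length}(\mathbf n_i)^{\theta'}+\|\mathbf n_i\|_1^{\theta'}\big)\lesssim Z2^{-c|i|/2}.$$
Summing, and adding $O(1+j)$ separators, gives the stated length.

To evaluate at a point, compute and sort the $J^{O(1)}$ required positions. Scan the code once, subtracting each gap from a counter holding the distance to the next required position. Subtracting a $b$-digit number takes amortized time $O(b)$: it creates at most $b+1$ zeros, and each further step of a borrow removes a zero. The counter is reset only $J^{O(1)}$ times. This gives the time bound.

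For the covering statement, take $l_0=0$. Then Step 3 uses only $f\in\mathcal K_2$, and (8) ensures uniform convergence. The functions describing $\Pi_0f$ are bounded in $H^2(0,1)\subset C^{1,1/2}$. Their uniform $1/A$-entropy is $O(A^{2/3})$ by [20], which is negligible. ∎

Next we balance the number of words against their length, as in Yarotsky's two-scale construction [4]. Columns matter here because they put all the data needed at one point into one word.

**Lemma 4.** *Let $f_\nu\in\mathcal K_\infty$ and integers $j_\nu\ge0$ satisfy $\sum_\nu\Theta(2^{j_\nu})\le S\le2^{O(J)}$. A procedure of cost $O(\sqrt S)+J^{O(1)}$ evaluates any $f_\nu$ within $O(2^{-j_\nu})$. Its inputs are the point, $j_\nu$, and the rank of $\nu$ among indices with that value of $j_\nu$.*

*Proof.* If $\Theta(2^{j_\nu})>\sqrt S$, use the widest columns with $|Q|\Theta(2^{j_\nu})\le\sqrt S$, and store one word per column. There are $O(\Theta(2^{j_\nu})/\sqrt S)$ of them. Each word has length $O(\sqrt S)$, because $\gamma\ge2/(s+1)$ gives $2^{j_\nu/(s+1)}\lesssim\sqrt S$.

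Code the other functions on the whole cube. For each $j$, pad their codes to a common length and put $\lfloor\sqrt S/\Theta(2^j)\rfloor$ codes in a word.

Altogether there are $O(\sqrt S+J)$ words of length $O(\sqrt S)$. The address is computed from the inputs and $O(J)$ stored offsets. One fetch and Lemma 3 finish the proof. ∎

**• Propagator approximation in one chart.** Let $X\subset\mathcal N$ be the set of pairs $(u(t),\zeta)$. Cover $\mathcal N$ by finitely many relatively open sets $U$ with the following property: there are a coordinate projection $\pi:\mathbb R^{r+q}\to\mathbb R^d$ and a smooth compactly supported $\psi$ with $\psi\circ\pi=\mathrm{id}$ on $\iota(U)$.

The map $\chi=\pi\circ\iota$ is bi-Lipschitz on $U$. It sends solution segments in $U$ to integral curves of $v=\pi V\circ\psi$. Comparing their speeds gives
$$|v(\chi(x))|\asymp|F(x)|,\qquad x\in X\cap U.$$

Slow down time so that $\|v\|_{W^{s,\infty}}\le\Lambda$, where $\Lambda$ is a sufficiently small power of two depending on $d$ and $s$. We may assume $h=2^{-\ell}$ for an integer $\ell$. Let $Y$ be the closed $h$-neighborhood of $\chi(X\cap U)$, and let $\varphi^v$ denote the flow of $v$.

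**Lemma 5.** *A procedure of cost $O(\sqrt{H_F(\varepsilon)})$ computes $\varphi^v_\tau$ on $Y$ within $O(\varepsilon)$, for all $\tau\in[0,1]$.*

*Proof.* Write $H=H_F(\varepsilon)$.

**Step 1. Cubes adapted to the speed.** Call a dyadic cube with lower corner $c$ and side $\lambda$ *fast* if $|v(c)|>8\lambda$. Start from the unit cubes meeting $Y$. Split each cube that is not fast and has side greater than $h$, and keep the children meeting $Y$. Every node satisfies $|v(c)|\le17\lambda$. Every leaf is fast or has side $h$.

For a node $W$, choose $x_W\in X\cap U$ with $|\chi(x_W)-c|\le3\lambda$. Then $|v(\chi(x_W))|\le18\lambda$, and this speed is at least $7\lambda$ if $W$ is fast. Let $B_W\subset\mathcal N$ be the ball about $x_W$ whose radius is a small fixed multiple of $\lambda$. On $B_W$ we have $\lambda_F\lesssim\lambda$, and $\lambda_F\asymp\lambda$ if $W$ is a leaf.

Thus $B_W$ contributes at least a constant times $\Theta(\lambda^s/\varepsilon)$ to (4). The balls of one level have bounded overlap. So do the balls of all leaves, since the value of $\lambda_F$ restricts their levels to $O(1)$ possibilities. If $M_l$ counts the nodes of side $2^{-l}$, we obtain

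$$M_l\lesssim2^{-s\gamma(\ell-l)}H,\qquad \sum_{\text{leaves}}\Theta(\lambda^s/\varepsilon)\lesssim H.\tag{9}$$

By Lemma 2(a), at cost $O(\sqrt H)$ we can find the leaf containing the input. If it is fast, we also find its rank among the fast leaves of its level.

**Step 2. A polynomial part.** At each node put $w(y)=v(c+\lambda y)/\lambda$. Let $\bar w$ be its Taylor polynomial of degree $s-1$ at $0$, with coefficients rounded toward zero to multiples of $\Lambda\lambda^{s-1}$. On $|y|\le1000$,

$$\|w-\bar w\|_{W^{s,\infty}}\lesssim\Lambda\lambda^{s-1}.\tag{10}$$

The field of a child is $2w(b+y/2)$ for some $b\in\{0,\frac12\}^d$. By (10), the child's polynomial differs from $2\bar w(b+y/2)$ by $O(1)$ rounding steps in each coefficient. It is therefore determined by $\bar w$ and $O(1)$ label bits, and the descent in Step 1 also recovers $\bar w$ at the leaf.

We have $|\bar w(0)|\le17$, and all other coefficients are at most $\Lambda$. For small $\Lambda$, it follows that $|\bar w|\le18$ on the complex polydisc $|y|\le1000$. Likewise $|w|\le18$ on the real cube $|y|\le1000$. Hence, for $|y|\le100$, the function $t\mapsto\varphi_t^{\bar w}(y)$ is bounded and holomorphic on $|t|<10$.

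For $|t|\le2$, its first $O(J)$ Taylor terms give any accuracy $2^{-O(J)}$. Its derivatives at $0$ are dyadic numbers with $J^{O(1)}$ digits, and are found recursively from the polynomial equation. So $\varphi^{\bar w}$ is computable in time $J^{O(1)}$.

**Step 3. The remainder.** On $|y|\le100$, $|t|\le2$, put $\rho=\varphi^w-\varphi^{\bar w}$. Then $\rho=0$ at $t=0$, and
$$\partial_t\rho=(w-\bar w)\circ\varphi^w+\Big(\int_0^1D\bar w(\varphi^{\bar w}+\xi\rho)\,d\xi\Big)\rho .$$
Both flows are bounded in $W^{s,\infty}$ as functions of $(y,t)$, and so is the matrix in parentheses. By (10), the first term has $W^{s,\infty}$ norm $O(\lambda^{s-1})$. Differentiating this linear equation and applying Grönwall's inequality gives

$$\|\rho\|_{W^{s,\infty}}+\|\partial_t\rho\|_{W^{s,\infty}}\lesssim\lambda^{s-1}.\tag{11}$$

For nonsmooth $w$, one mollifies and passes to the limit.

Write the input as $c+\lambda y$ with $y\in[0,1)^d$. If the leaf is not fast, then $\lambda=h$. In that case $c+\lambda\varphi_\tau^{\bar w}(y)$ has error $O(\lambda^s)=O(\varepsilon)$, and we are done.

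At a fast leaf, let $i$ be the first coordinate with $|\bar w_i(0)|=|\bar w(0)|$. This value is at least $7$. Restrict $\lambda^{1-s}\rho(a,t)$ to $a_i=0$, $|a|\le16$, $|t|\le2$. By (11), after an affine change of variables and division by a constant, its components lie in $\mathcal K_\infty$.

For each $\nu=0,\dots,s\ell$, apply Lemma 4 to these functions. For a fast leaf of side $\lambda=2^{-l}$, use $j=\nu-sl+C_0$, where $C_0$ is a large fixed integer. When $j<0$, replace the remainder by zero. Adding $\varphi^{\bar w}$, we can evaluate $\varphi_t^w(a)$ within $2^{-\nu}/\lambda$ at every fast leaf. By (4) and (9), one such evaluation costs

$$O\big(2^{-\gamma(s\ell-\nu)/2}\sqrt H\big)+J^{O(1)}.\tag{12}$$

**Step 4. Finding the trajectory through the input.** Each $\xi\in\mathbb R^d$ is uniquely $a+t\bar w(0)$ with $a_i=0$. Here $|t|\le|\xi|/7$ and $|a|\le2|\xi|$. For $|\xi|\le7$, put $G(\xi)=\varphi^w_t(a)$. The map
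$$G(\xi)-\xi=\int_0^t\big(w(\varphi^w_{t'}(a))-\bar w(0)\big)\,dt'$$
vanishes at $0$ and has Lipschitz constant $O(\Lambda)\le1/4$. By contraction, $G(\xi^*)=y$ for some $|\xi^*|\le2$.

Start with $\xi_l=0$. For $\nu=l,\dots,s\ell$, set
$$\xi_{\nu+1}=\xi_\nu+y-\widehat G_\nu(\xi_\nu),$$
where $\widehat G_\nu$ is the evaluation from Step 3. Then
$$|\xi_{\nu+1}-\xi^*|\le\tfrac14|\xi_\nu-\xi^*|+2^{l-\nu}.$$
By induction, $|\xi_\nu-\xi^*|\le4\cdot2^{l-\nu}$, and all iterates stay in the domain of $G$.

We thus find the pair $(a^*,t^*)$ of $\xi^*$ within $O(\varepsilon/\lambda)$. Since
$$\varphi_\tau^w(y)=\varphi^w_{t^*+\tau}(a^*),$$
one more evaluation with $\nu=s\ell$ gives the result within $O(\varepsilon/\lambda)$. Undoing the scaling gives error $O(\varepsilon)$. The costs (12) sum to $O(\sqrt H)$. ∎

**• Putting the encoder, propagator and decoder together.** Slow down time so that a solution moves much less than a Lebesgue number of the chart cover in unit time. From an approximation of $\iota(x)$, a table of constant size then selects a chart containing the next unit of the trajectory.

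Split the horizon into the $\lceil T\rceil$ pieces $\min\{1,(\tau-k)_+\}$, $0\le k<\lceil T\rceil$. Each is $1$-Lipschitz in $\tau$. Suppose the current latent state and the next piece are known within $\varepsilon'$. Apply $\pi$, then Lemma 5 at accuracy $\varepsilon'$, then $\psi$ by Lemma 2(b). This gives the next latent state within $C\varepsilon'$.

There are $O(1)$ pieces and charts. So if the input is known within a sufficiently small constant multiple of $\varepsilon$, we obtain the latent answer within any prescribed constant multiple of $\varepsilon$, at cost $O(\sqrt{H_F(\varepsilon)})$.

Choose powers of two $\delta_P\ll\delta_D\ll\varepsilon$, both comparable to $\varepsilon$. Lemmas 1 and 2(b) and the procedure above give three networks of the stated sizes:

1. $\mathcal D$ maps the $\delta_D$-neighborhood of $\mathcal E^*(u)$ to within $\varepsilon$ of $u$, for each $u\in\mathcal M$.
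2. $\mathcal P$ maps the $\delta_P$-neighborhood of $(\mathcal E^*(u),\tau,\zeta)$ to within $\delta_D$ of $\mathcal E^*(\mathfrak F_\tau(u,\zeta))$, for each query.
3. $\mathcal E$ is within $\delta_P$ of $\mathcal E^*$ on $\mathcal M$.

These statements imply (3). ∎

### A.4 Proof of Theorem 3

We construct many separated flows near that of $F_0$, and then count networks.

**• A packing for the linearized problem.** Put $\mathcal Ig(a,t)=\int_{-\infty}^tg(a,t')\,dt'$.

**Lemma 6.** *For every large $A$ there is a set $\mathcal G_A$ of functions supported in $[0,1]^d$, with $\log\#\mathcal G_A\gtrsim\Theta(A)$, whose distinct members satisfy*
$$\|g\|_{W^{s,\infty}}\lesssim1,\qquad\|\mathcal Ig\|_\infty\lesssim1/A,\qquad\|\mathcal Ig-\mathcal Ig'\|_\infty\ge1/A .$$

The critical case adapts Temlyakov's Riesz product and truncation arguments for bivariate mixed smoothness [14, 15].

*Proof.* Let $\mathfrak h(a,t)=\operatorname{sign}(a_1-\frac12)\operatorname{sign}(t-\frac12)$ on the unit cube, and zero outside it. Fix a smooth $\phi$ supported in the open unit cube with
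$$\|\phi\|_\infty=1,\qquad\int\phi=0,\qquad\int\phi\,\mathfrak h>0.$$
A cell of *shape* $(l,k)$ is a dyadic cube of side $2^{-l}$ times a dyadic interval of length $2^{-k}$. Let $\phi_R$ and $\mathfrak h_R$ be the affine copies of $\phi$ and $\mathfrak h$ on a cell $R$. Then $\|\partial_t\phi_R\|_{W^{s,\infty}}\lesssim2^{e(l,k)}$.

If $s<d-1$, use one shape $(l,0)$. If $s>d-1$, use one shape $(l,l)$. Choose $l$ so that $2^{e}\asymp A$. There are $\asymp A^\gamma$ cells, and the functions $A^{-1}\partial_t\sum_R\omega_R\phi_R$ with $\omega_R\in\{0,1\}$ have the required properties.

For the rest of the proof let $s=d-1$.

**Step 1. A small ball inequality.** Choose an integer $e$ with $2^e/\sqrt e\asymp A$, and a large fixed integer $b$. Use the shapes $(l,e-sl)$, where $l$ runs over the multiples of $b$ in $[e/(s+1),e/s]$. There are $N\asymp e$ shapes. Each has level $e$ and $2^e$ cells. We claim that

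$$\Big\|\sum_R\alpha_R\phi_R\Big\|_\infty\gtrsim2^{-e}\sum_R|\alpha_R|.\tag{13}$$

On the unit cube, form the product
$$\Psi=\prod_{\text{shapes}}\Big(1+\sum_{R\text{ of that shape}}\operatorname{sign}(\alpha_R)\mathfrak h_R\Big).$$
It is nonnegative. Integrating in $t$, from the finest scale to the coarsest, gives $\int\Psi=1$.

Fix $R$, and cut each of its sides into $2^b$ equal parts. On $R$, the factors with smaller $l$ depend only on $t$, and those with larger $l$ depend only on $a$. Each group consists of factors of the form one plus a Haar sum, on distinct scales no coarser than these parts. The product of the two groups therefore has average one on every subcell.

On each subcell, $\phi_R(1+\operatorname{sign}(\alpha_R)\mathfrak h_R)$ oscillates by $O(2^{-b})$. Consequently,
$$\int\phi_R\Psi=2^{-e}\Big(\operatorname{sign}(\alpha_R)\int\phi\,\mathfrak h+O(2^{-b})\Big).$$
Multiply by $\alpha_R$ and sum. For large $b$, this proves (13).

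**Step 2. A packing bounded in $W^{s,4}$.** For signs $\omega_R\in\{\pm1\}$, put
$$g_\omega=\frac{C_1}{AN}\,\partial_t\sum_R\omega_R\phi_R .$$
At most $N$ terms are nonzero at any point, so $\|\mathcal Ig_\omega\|_\infty\le C_1/A$. By Khintchine's and Markov's inequalities, at least half of the sign choices satisfy
$$\|g_\omega\|_{W^{s,4}}\lesssim C_12^e/(A\sqrt N)\lesssim C_1.$$

A Hamming ball of relative radius $1/4$ contains at most a fraction $\exp(-N2^e/8)$ of all sign choices. Greedy selection among the good choices therefore gives at least $\exp(c_1\Theta(A))$ of them, any two differing on at least a quarter of the cells. Here we used $N2^e\asymp\Theta(A)$. By (13), for a large fixed $C_1$ their functions $\mathcal Ig_\omega$ are $3/A$-separated.

**Step 3. Truncation.** The theorem of DeVore and Scherer [21], with reiteration, gives the real interpolation identity $(W^{s,2},W^{s,\infty})_{1/2,4}=W^{s,4}$ on $\mathbb R^d$. Thus, for every $M\ge1$, we can write $g_\omega=g_\omega^\infty+g_\omega^2$ with
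$$\|g^\infty_\omega\|_{W^{s,\infty}}\lesssim M,\qquad\|g_\omega^2\|_{W^{s,2}}\lesssim1/M.$$
After multiplication by a fixed cutoff, both parts are supported in $[-1,2]^d$.

On this larger cube, $\mathcal Ig_\omega^2$ belongs to $O(1/M)\mathcal K_2$. By Lemma 3 and (4), these functions are covered by $\exp(C\Theta(A)/M)$ balls of radius $1/A$ once $A$ is large. Fix $M\ge2C/c_1$. Then one ball contains $\mathcal Ig_\omega^2$ for at least $\exp(c_1\Theta(A)/2)$ of the selected signs.

For these signs, the functions $\mathcal Ig_\omega^\infty$ are $1/A$-separated and lie within $O(1/A)$ of each other. Subtract one fixed $g_\omega^\infty$ from all of them. Finally, rescale the support to the unit cube, adjusting the amplitude to preserve the values of $\mathcal I$. ∎

**• A packing of flows.** We may decrease $\eta$. Use finitely many product charts of $\mathcal N$ that leave $\zeta$ unchanged, and fix a large constant $R_0$ depending on them. Slow down time so that $T\ge1$ and $\|F_0\|_{W^{s,\infty}}$ is small in terms of $R_0$ and the charts.

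Choose a maximal disjoint family of balls $B_\nu=B(x_\nu,R_0\lambda_\nu)$ with $x_\nu\in\mathcal N$ and $\lambda_\nu=\lambda_{F_0}(x_\nu)$. Each $B_\nu\cap\mathcal N$ lies in a chart. For every $x\in\mathcal N$, the ball $B(x,R_0\lambda_{F_0}(x))$ meets some $B_\nu$. As $R_0\operatorname{Lip}(F_0)\le1/2$, this forces $\lambda_{F_0}(x)/\lambda_\nu\in[1/3,3]$. Hence (4) gives

$$H_{F_0}(\varepsilon)\lesssim\sum_\nu\Theta(\lambda_\nu^s/\varepsilon).\tag{14}$$

We perturb independently in each ball. Let $v$ be the field in its chart, $c$ the image of $x_\nu$, and $\mathbf e$ a coordinate vector in a state direction. Fix a large constant $C_2$.

*Fast balls.* Suppose $\lambda_\nu\ge C_2h$. Put
$$\lambda=|v(c)|\asymp\lambda_\nu,\qquad w(y)=v(c+\lambda y)/\lambda,\qquad A=\lambda^s/\varepsilon.$$
Choose $i$ with $|w_i(0)|=1$. For $a$ in the hyperplane $a_i=0$, put $G(a,t)=\varphi_t^w(a)$. Orient the parameter axes so that $a\in[0,1]^{d-1}$ corresponds to parameters in $[0,1]^q$.

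As in Step 4 of Lemma 5, on $[-1,2]^d$ the map $G$ is a small Lipschitz perturbation of $(a,t)\mapsto a+tw(0)$. Thus $G$ and its inverse are bounded in $W^{s,\infty}$. For $g\in\mathcal G_A$, replace $w$ by
$$w+\kappa\,(g\circ G^{-1})\,\mathbf e,\qquad\kappa=\eta'\lambda^{s-1},$$
where $\eta'$ is a small constant and the added term is extended by zero. In the original coordinates, the perturbation has $W^{s,\infty}$ norm $O(\eta')$ and magnitude $O(\eta'\lambda^s)$.

Let $y_g$ and $y_0$ be the perturbed and unperturbed solutions starting at $a\in[0,1]^{d-1}$. They stay in the ball for $t\in[0,1]$. Since $g(G^{-1}(y_0(t)))=g(a,t)$,
$$y_g(t)=a+\int_0^tw(y_g)\,dt'+\kappa\,\mathcal Ig(a,t)\,\mathbf e+O\big(\kappa\|y_g-y_0\|_\infty\big).$$
Subtracting the equation for $y_0$ and absorbing small terms gives $\|y_g-y_0\|_\infty\lesssim\kappa/A$. Subtracting the equations for $g$ and $g'$ now gives
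$$\kappa|\mathcal Ig-\mathcal Ig'|(a,t)\le2\|y_g-y_{g'}\|_\infty+O(\kappa^2/A).$$
For small $\eta'$, the two flows therefore differ somewhere by at least $\kappa/(4A)$. In the original coordinates, the separation is $\gtrsim\lambda\kappa/A=\eta'\varepsilon$.

*Slow balls.* Suppose $\lambda_\nu<C_2h$. Rescale by $\lambda=\lambda_\nu$ and define $w$ and $\kappa$ as above. Either leave $w$ unchanged, or add $\kappa\mathbf e$ times a fixed bump supported in the ball. Choose the bump to equal one on a region containing both trajectories from $0$ up to time one. Their integral equations show that they separate by at least $\kappa/2$. This gives two choices, again with separation $\gtrsim\eta'\varepsilon$. For these balls, $\Theta(\lambda_\nu^s/\varepsilon)=O(1)$.

Combine all the choices, and extend the perturbations from $\mathcal N$ to $\mathbb R^{n+q}$ with comparable norms. Their supports in $\mathcal N$ are disjoint. So for small $\eta'$, all resulting fields satisfy $\|F-F_0\|_{W^{s,\infty}}\le\eta$ and $\lambda_F\asymp\lambda_{F_0}$.

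Run this construction with a large constant multiple of $\varepsilon$ in place of $\varepsilon$. By (14), we obtain a set $\mathcal S$ of evolution operators that are uniformly Lipschitz in $(u,\tau,\zeta)$, are pairwise $6\varepsilon$-separated, and satisfy

$$\log\#\mathcal S\gtrsim H:=H_{F_0}(\varepsilon),\qquad H_F(\varepsilon)\asymp H.\tag{15}$$

**• Counting networks.** We follow [22, 23] and use Warren's bound in the form given in [22]: if $N\ge K$, then $N$ polynomials of degree at most $D$ in $K$ variables have at most $(CDN/K)^K$ sign patterns, where $C$ is absolute.

Delete the neurons having no nonzero incoming weight or bias. Nonconstant networks of size $K$ then have $O(K)$ neurons and layers, and there are $\exp(O(K\log(2K)))$ possible architectures.

Choose a net of $\varepsilon^{-O(1)}$ queries, fine enough that each member of $\mathcal S$ changes by at most $\varepsilon$ between a query and the nearest net point. Compare the network outputs on this net with all multiples of $\varepsilon$ in $[-B-1,B+1]$. If two approximating networks give the same comparisons, their targets differ by at most $5\varepsilon$. So different members of $\mathcal S$ give different comparisons.

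Fix an architecture. For each net point and activation pattern, all preactivations and outputs are polynomials of degree $O(K)$ in the weights. The comparisons are determined by the signs of $2^{O(K)}\varepsilon^{-O(1)}$ such polynomials. Warren's bound gives
$$\exp\big(O(K^2+K\log\varepsilon^{-1})\big)$$
possibilities. Alternatively, apply it one layer at a time, with the earlier activation patterns fixed at all net points. This gives $\exp(O(KL\log(K/\varepsilon)))$ possibilities. Both bounds absorb the number of architectures.

There are $O(H^2)$ pairs $(K,L)$ with $K<c\sqrt H$ or $KL\log(K/\varepsilon)<cH$. Since $\log\varepsilon^{-1}=o(\sqrt H)$, all these networks together approximate at most $O(H^2)\exp(CcH)$ members of $\mathcal S$. For small $c$, (15) leaves a member that none of them approximates. ∎

### A.5 Proof of Theorem 4

We work with the latent curves of Theorem 1 in $\mathbb R^D$, where $D=r+q$. Let $\delta$ be a power of two comparable to a small constant times $\varepsilon/J$. A *marked state* is a solution together with a time $t$. Its position is $\iota(u(t),\zeta)$, and its lifetime is $\lfloor(T-t)/\delta\rfloor$.

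**• Dyadic jumps.** For each $b\in\delta\mathbb Z^D$ within $2\delta$ of some position, choose a marked state $S(b)$ of maximal lifetime among those positioned within $2\delta$ of $b$. If this lifetime is at least $2^k$, advance $S(b)$ by time $2^k\delta$ and round its position to the grid. Call the result $f_k(b)$. By Assumption 2,
$$|f_k(b)-f_k(b')|\lesssim|b-b'|+\delta,$$
uniformly in $k$.

Consider the dyadic cubes of sides $\lambda\in[\delta,1]$ meeting the domain of $f_k$. There are $O(\lambda^{-d})$ of each side. Assign to each cube one value of $f_k$ on it, rounded to $\lambda\mathbb Z^D$. This value is determined by that of the parent and $O(1)$ bits, and it is exact at the finest level. By Lemma 2(a), evaluating $f_k$ costs $O(\delta^{-d/2})$.

**• Composition.** Suppose the input $(b,\tau)$ is within $2\delta$ of a true latent query with horizon $\tau^\circ$. Put $N=(\tau/\delta-2)_+$, so that $N\delta\le\tau^\circ\le(N+4)\delta$. Apply $f_k$ once for each nonzero binary digit $2^k$ of $N$.

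At every step, some marked state lies within $2\delta$ of the current grid point $b$ and has lifetime at least the unused part of $N$. This holds initially. It is preserved by replacing that state with $S(b)$ and then advancing it.

Each replacement moves the position by at most $4\delta$. By Assumption 2, applied to the entire remaining horizon, it moves the exact final position by $O(\delta)$. The errors therefore add, and their total is $O(J\delta)$.

There are $O(J)$ maps $f_k$, so the total cost is $O(J\delta^{-d/2})=O(\varepsilon^{-d/2}J^{1+d/2})$. Apply Lemma 1 and assemble the three networks as in Appendix A.3, with $\delta_P=\delta$. For the encoder, use Lemma 2(b) with $\theta/2$ to absorb the logarithm. ∎
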